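\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Exp}{\mathsf E}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\bigO}{{\cal O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Recurrence--Transience Threshold of Saturated Slotted Aloha with Exponential Backoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the Markov chain of slotted Aloha with $N\ge2$ saturated users and the unbounded exponential backoff law $i\mapsto b^{-i-i_0}$, for all $b>1$ and $i_0>0$. The chain is (i) ergodic for $i_0>1$, (ii) null recurrent for $(N-2)/(N-1)\le i_0\le1$, and (iii) transient for $i_0<(N-2)/(N-1)$. The boundary between (ii) and (iii) is new for every $N\ge3$. It corrects the classification of Barletta and Borgonovo, in which the chain is recurrent for all $i_0>0$. It follows from a two-sided estimate: for $0<i_0<1$ and $2\le r\le N$, starting with all backoff indexes at zero, the probability that at least $r$ indexes are zero at time $t$ is of order $t^{-(r-1)(1-i_0)}$. For $0<i_0<1$ we also determine which ordered indexes diverge and how fast, the tail of the return time in the recurrent case, and the throughput. No decoupling assumption is used.
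\end{abstract}

\section{Introduction}\label{sec:intro}

In the Aloha protocol \cite{abramson}, users share a channel without coordination, and simultaneous transmissions destroy each other. A user that learns only the fate of its own packets can react to congestion by transmitting less often after each failure. Under exponential backoff (EB), a user whose packet has collided $i$ times transmits in each slot with probability
\begin{equation}\label{eq:law}
\beta_i=b^{-i-i_0},
\end{equation}
where $b>1$ is the base and $i_0$ is the offset. The number $i$ is the user's backoff index. When all $N$ users are saturated, that is, always have a packet to send, their indexes form a Markov chain. This paper decides, for every $N\ge2$, $b>1$ and $i_0>0$, whether that chain is ergodic, null recurrent or transient.

\subsection*{State of the Art}

For an infinite population, Aldous \cite{aldous} proved that binary EB is unstable at every positive arrival rate, and Goldberg and Lapinskas \cite{GL} extended instability to all backoff laws. For finitely many users with queues, bounds on the stable arrival rates appear in \cite{goodman,hastad,ammal}. The saturated model has mostly been studied by treating the users as independent \cite{bianchi,kwak}, or through finer Markovian approximations \cite{BBF}.

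Two papers on the exact saturated chain are closest to this one. Barletta and Borgonovo \cite{BB} state that, for every $N\ge 2$, it is ergodic for $i_0>1$, null recurrent for $0<i_0\le1$, and transient for $i_0=0$. Their proof of recurrence \cite[Th.~IV.1]{BB} groups the states by the number of zero indexes, and shows that these finitely many groups communicate. The transition probabilities between the groups are positive but not bounded away from zero, so recurrence does not follow. We show that it fails for every $N\ge3$ when $i_0$ is small.

Combes, Mathieu and Bonald \cite{CMB} prove that for $N=2$ the chain is ergodic if $i_0>1$ and null recurrent if $0<i_0\le1$. For $N>2$ they give conditions in terms of the stationary probability $\psi(n)$ that the channel is busy in a system of $n$ users. The chain is ergodic if $\max_{n<N}\psi(n)<1/b$, in particular if $1-(1-b^{-i_0})^{N-1}<1/b$, and it is not ergodic if $\psi(N-1)>1/b$. Their theorem for $N>2$ does not separate null recurrence from transience.

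\subsection*{Contributions}

We prove that, for $N\ge2$, $b>1$ and $i_0>0$, the chain is recurrent if and only if
\begin{equation}\label{eq:threshold}
(N-1)(1-i_0)\le1 .
\end{equation}
Thus every fixed offset in $(0,1)$ gives a transient chain once there are enough users. For example, with $i_0=1/2$ the chain is recurrent for two or three users and transient for four or more.

The threshold comes from a quantitative result. Let $X_{(r)}(t)$ be the $r$-th smallest index at time $t$. For $0<i_0<1$ and $2\le r\le N$ we show that, up to constant factors,
\[
\Pr\nolimits_{\x}\big(X_{(r)}(t)=0\big)\asymp\prod_{j=2}^{r}\frac{t^{i_0}}{t+b^{x_{(j)}}},
\]
uniformly over $t\ge N$ and over all initial states $\x$ with at least one zero index. It follows that, almost surely, $X_{(r)}$ returns to zero infinitely often if $(r-1)(1-i_0)\le1$, and grows like $\log_bt$ otherwise. In the same range of $i_0$ we find the tail of the return time when \eqref{eq:threshold} holds, and we show that the throughput is $b^{-i_0}$. We also prove recurrence at $i_0=1$ for every $N$.

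The ergodicity criterion $i_0>1$ is due to \cite{BB}. We include an independent proof, because the argument in \cite{BB} passes through a statement on marginal distributions that Theorem~\ref{th:throughput} contradicts. The case $i_0=0$, in which the chain is reducible, is not considered here.

The following heuristic explains \eqref{eq:threshold}. For $i_0<1$ one user holds the channel most of the time, and an attempt by any other user collides with probability about $b^{-i_0}$, as already observed in \cite{BB}. A lock-out therefore lasts more than $t$ slots with probability about $t^{-i_0}$. A renewal process with such gaps renews at time $t$ with probability about $t^{i_0-1}$ (compare \cite{garsia}). If the $N-1$ lock-out processes were independent, they would renew together with probability about $t^{-(N-1)(1-i_0)}$, which is summable exactly when \eqref{eq:threshold} fails. They are not independent, and most of our work goes into showing that their interaction costs only a constant factor. This precision also decides the case of equality in \eqref{eq:threshold}.

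\subsection*{Organization}

Sec.~\ref{sec:model} defines the chain, and Sec.~\ref{sec:prelim} contains the lemmas. Sec.~\ref{sec:main} proves the two-sided estimate and the classification. Sec.~\ref{sec:perf} treats return times and throughput, and Sec.~\ref{sec:concl} concludes. The Appendix proves the estimates for a single user.

\section{Backoff Model}\label{sec:model}

\subsection*{Notation}

Throughout, $N\ge2$, $b>1$, $i_0>0$, and
\[
a=i_0,\qquad p=b^{-a},\qquad \beta_y=p\,b^{-y},\qquad \kappa=(1-p)^{N-1}.
\]
The entries of a vector $\x$ in increasing order are $x_{(1)}\le\dots\le x_{(N)}$. We write $\Pr_\x$ and $\Exp_\x$ for probability and expectation with initial state $\x$, and $\Exp[Y;{\cal A}]$ for the expectation of $Y$ times the indicator of ${\cal A}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $N$, $b$ and $a$, and so do the constants in $\bigO(\cdot)$. The relation $f\asymp g$ means $cg\le f\le Cg$.

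\subsection*{Exponential Backoff Model}

The state at time $t$ is $\X_t=(X_1(t),\dots,X_N(t))\in\{0,1,\dots\}^N$. In slot $t+1$ the users transmit independently, user $i$ with probability $\beta_{X_i(t)}$. If exactly one user transmits, it succeeds and its index becomes $0$. If several transmit, they collide and each of their indexes grows by one. Silent users keep their indexes. In any state, a transmission succeeds with probability at least $\kappa$. We write $Pf(\x)=\Exp_\x f(\X_1)$.

The chain is irreducible. Indeed, $N$ successes lead from any state to $\zero=(0,\dots,0)$. Conversely, $\x$ is reached from $\zero$ by $x_{(N)}$ collisions of all users, with a success of user $i$ inserted when $x_i$ of these collisions remain. Idle slots make the chain aperiodic, so we use \emph{ergodic} and \emph{positive recurrent} interchangeably. The chain of ordered indexes used in \cite{BB} visits $\zero$ at the same times, and so has the same classification.

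Let
\[
\Z_r=\{\x:x_{(r)}=0\}
\]
be the set of states with at least $r$ zero indexes. Every success puts the chain in $\Z_1$, and no index decreases between successes. Define
\[
W_i(\x)=\frac1{\beta_{x_i}},\qquad
B(\x)=1-\prod_j(1-\beta_{x_j}),\qquad
S_i(\x)=\beta_{x_i}\prod_{j\ne i}(1-\beta_{x_j}).
\]
These are the mean time to the next transmission of user $i$, the probability that the channel is busy, and the probability that user $i$ succeeds.

Suppose that one user has index $y$ and the others are in state $\x'$. Until this user transmits, the others evolve as a system of $N-1$ users. Its next transmission therefore collides with probability
\begin{equation}\label{eq:next}
\sum_{s\ge0}\beta_y(1-\beta_y)^s\,P^sB(\x'),
\end{equation}
where $P$ and $B$ refer to the system of $N-1$ users.

\section{Preliminary Results}\label{sec:prelim}

Potential functions built from the $W_i$ are classical in the analysis of backoff with queues \cite{goodman,hastad}. We start with their exact drift.

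\begin{lemma}\label{lem:drift}
For any number of users, including one,
\begin{equation}\label{eq:drift}
PW_i-W_i=bB-1+(b^a-b)S_i,
\end{equation}
and $\Exp_\x|W_i(\X_1)-W_i(\x)|\le b$.
\end{lemma}
\begin{IEEEproof}
Some user other than $i$ transmits with probability $B-S_i$. A collision of user $i$ multiplies $W_i$ by $b$, and so contributes $(b-1)(B-S_i)\in[0,b-1]$ to the drift. A success resets $W_i$ to $b^a$, and contributes $S_i(b^a-W_i)=b^aS_i-(1-B+S_i)\in[-1,0]$. Both claims follow.
\end{IEEEproof}

\begin{lemma}\label{lem:average}
(i) If $a>1$, then for any number of users there are $q<1/b$ and $T\ge1$ such that $\sum_{s<T}P^sB(\x)\le qT$ for all $\x$.

(ii) If $a\le1$ and $N\ge2$, the chain has no stationary distribution, and
\[
\lim_{T\to\infty}\ \sup_\x\ \frac1T\sum_{s<T}\Exp_\x\beta_{X_{(2)}(s)}=0 .
\]
\end{lemma}
\begin{IEEEproof}
Allow the index $\infty$, with $\beta_\infty=0$. The enlarged state space is compact, $P$ maps continuous functions to continuous functions, and $B$ and $\x\mapsto\beta_{x_{(2)}}$ are continuous. We use the Krylov--Bogolyubov argument: if $T_n\to\infty$, every weak limit of $T_n^{-1}\sum_{s<T_n}P^s(\x_n,\cdot)$ is stationary. Hence for each continuous $f$ there is a stationary distribution $\pi$ on the enlarged space with
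\[
\limsup_{T\to\infty}\ \sup_\x\frac1T\sum_{s<T}P^sf(\x)=\pi(f).
\]
The set $I$ of users with a finite index never changes, so $\pi$ is a mixture of stationary distributions under each of which $I$ is fixed. It suffices to show that such a distribution has $\pi(B)<1/b$ if $a>1$, and $|I|\le1$ if $a\le1$.

If $g\ge0$ is finite and $\Exp_\x|g(\X_1)-g(\x)|$ is bounded, then
\begin{equation}\label{eq:zero}
\pi(Pg-g)=0 .
\end{equation}
This holds for $\min(g,n)$ by stationarity, and passes to the limit by dominated convergence.

Let $a>1$. If $I$ is empty, then $\pi(B)=0$. If $i\in I$, then \eqref{eq:drift} and \eqref{eq:zero} give $1-b\,\pi(B)=(b^a-b)\pi(S_i)>0$.

Let $a\le1$, and suppose that $I$ contains two users $i\neq j$. By \eqref{eq:drift}, the drift of $W_i-W_j$ is
\[
(b-b^a)(S_j-S_i)=(b-b^a)(\beta_{x_j}-\beta_{x_i})\prod_{k\ne i,j}(1-\beta_{x_k}),
\]
which is zero or has the sign of $W_i-W_j$. So $g=|W_i-W_j|$ satisfies $Pg\ge g$. When $x_i=x_j=1$ we have $Pg>0=g$. Such states have positive $\pi$-measure, since a success of $i$, a success of $j$ and a collision of both lead to one. This contradicts \eqref{eq:zero}.
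\end{IEEEproof}

The function
\[
D(\x)=\beta_{x_{(2)}}+{\bf 1}\{x_{(1)}>0\}\le2
\]
is small exactly when one user has index zero and all the others have large indexes. It will measure the interaction between the locked-out users. The next two lemmas bound it.

\begin{lemma}\label{lem:gap}
Let $\zeta$ be the first slot with a success. For all $k,m\ge0$ there is a constant $C_{k,m}$ such that
\begin{equation}\label{eq:gap}
\Pr\nolimits_\x(\zeta>L)\le C_{k,m}L^{-k}\qquad\text{whenever }x_{(1)}\le m,\ L\ge1 .
\end{equation}
Moreover, for $\x\in\Z_1$ and $t\ge0$,
\begin{equation}\label{eq:Dconv}
\Exp_\x D(\X_t)\le C\sum_{s=0}^{t}\frac{\Pr_\x(\X_{s+1}\in\Z_2)}{(t-s+1)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Before $\zeta$ the lowest index can only grow, by one unit at a time. While it equals $y$, each slot is a success with probability at least $\kappa\beta_y$. The slot raises the lowest index with probability at most $N\beta_y^2$, because a given user of index $y$ must collide. So the lowest index passes from $y$ to $y+1$ before $\zeta$ with conditional probability at most $N\beta_y/\kappa$. Distinguishing whether or not it reaches $\ell$ before $\zeta$, we get
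\[
\Pr\nolimits_\x(\zeta>L)\le\prod_{y=m}^{\ell-1}\frac{N\beta_y}{\kappa}+(1-\kappa\beta_\ell)^L .
\]
The product decays faster than any exponential in $\ell$. Taking $\ell=\lceil\frac12\log_bL\rceil$ proves \eqref{eq:gap}.

From $\x'\in\Z_1$ the chain moves to $\Z_2$ with probability at least $\kappa\beta_{x'_{(2)}}$. Hence
\begin{equation}\label{eq:beta2}
\Exp_\x\big[\beta_{X_{(2)}(s)};\X_s\in\Z_1\big]\le\kappa^{-1}\Pr\nolimits_\x(\X_{s+1}\in\Z_2).
\end{equation}
If $\X_t\notin\Z_1$, let $s<t$ be the time of the last visit to $\Z_1$. Slot $s+1$ is then a collision, which has conditional probability at most $N\beta_{X_{(2)}(s)}$. After it the lowest index is $1$, and the next $t-s-1$ slots contain no success. By \eqref{eq:gap} and \eqref{eq:beta2}, $\Pr_\x(\X_t\notin\Z_1)$ is at most the right side of \eqref{eq:Dconv}. Adding \eqref{eq:beta2} with $s=t$ completes the proof.
\end{IEEEproof}

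\begin{lemma}\label{lem:rare}
If $0<a<1$, there is $\gamma\in(0,1)$ such that, for all $\x\in\Z_1$ and $L\ge1$,
\[
\sum_{s<L}\Exp_\x D(\X_s)\le CL^\gamma .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: one collision.} Let $w=\min_{j\ne1}W_j$. In the system formed by users $2,\dots,N$, let $i$ attain this minimum in the current state. Then $S_i\ge\kappa\beta_{x_i}\ge\kappa B/N$, and \eqref{eq:drift} gives
\[
Pw-w\le PW_i-W_i\le\frac Bq-1,\qquad\text{where }\ \frac1q=b-\frac{\kappa(b-b^a)}N .
\]
Note that $1/b<q<1$. Insert $B\ge q(1+Pw-w)$ into \eqref{eq:next}. Since $0\le P^sw\le w+bs$, summation by parts gives $\sum_s(1-\beta_y)^s(P^{s+1}w-P^sw)\ge-w$. So, if user 1 has index $y$, its next transmission collides with probability at least
\begin{equation}\label{eq:onecoll}
q\,(1-\beta_yw).
\end{equation}

\emph{Step 2: many collisions.} Start with user 1 at index $y$ and some other user at index $0$. Let ${\cal C}_k$ be the event that the first $k$ transmissions of user 1 all collide, and let $\rho_k=\Pr({\cal C}_k)$. Let $w_k$ be the value of $w$ just after the $k$-th of these transmissions. If user $j\neq1$ transmits in the same slot, which happens with conditional probability $1/W_j$, then $w_k\le bW_j$. Summing over $j$ gives $\Exp[w_k;{\cal C}_k]\le bN\rho_{k-1}$. By \eqref{eq:onecoll},
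\[
\rho_0=1,\qquad\rho_1\ge q(1-b^{-y}),\qquad\rho_{k+1}\ge q\rho_k-bN\beta_y\rho_{k-1}\quad(k\ge1).
\]
Fix $\gamma\in(0,1)$ with $b^{-\gamma}<q$. Then fix $y\ge1$ so large that $q(1-b^{-y})$ and $q-b^{1+\gamma}N\beta_y$ are both at least $b^{-\gamma}$. By induction $\rho_{k+1}\ge b^{-\gamma}\rho_k$, and so $\rho_k\ge b^{-\gamma k}$.

\emph{Step 3: counting visits.} From any state with $x_1=x_2=0$, with probability at least $c$, users 1 and 2 collide in each of the next $y$ slots and then user 2 succeeds. The resulting state is as in Step 2. Let $k=\lceil\log_b(2L)\rceil$. With probability at least $b^{-\gamma k}(1-L\beta_{y+k})\ge cL^{-\gamma}$, user 1 now collides $k$ more times in a row and then stays silent for $L$ slots. In that case $X_1(s)>0$ for $1\le s\le L$.

For $0\le s\le L$, the events
\[
\{X_1(s)=X_2(s)=0,\ \ X_1(s')>0\text{ for }s<s'\le s+L\}
\]
are disjoint. By the Markov property, $\sum_{s\le L}\Pr_\x(X_1(s)=X_2(s)=0)\le CL^\gamma$. The same holds for every pair of users, so $\sum_{s\le L}\Pr_\x(\X_s\in\Z_2)\le CL^\gamma$. Now sum \eqref{eq:Dconv} over $t<L$.
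\end{IEEEproof}

We compare each locked-out user with a \emph{reference user}, who follows \eqref{eq:law} but whose transmissions collide independently with probability $p$. For $t\ge1$, let $h_t(y)$ be the probability that the reference user, started at index $y$, has a success in slot $t$. Conditioning on the first slot gives
\begin{equation}\label{eq:heat}
h_{t+1}(y)-h_t(y)=\beta_y\big[p\,h_t(y+1)+(1-p)h_t(0)-h_t(y)\big].
\end{equation}

\begin{lemma}\label{lem:single}
If $0<a<1$, then for all $t\ge1$ and $y\ge0$,
\begin{align}
h_t(y)&\asymp\frac{t^a}{t+b^y},\label{eq:hsize}\\
\beta_y\,|h_t(y')-h_t(y)|&\le\frac Ct\,h_t(y),\qquad0\le y'\le y+1.\label{eq:hdiff}
\end{align}
\end{lemma}

The proof is in the Appendix. For $0<a<1$ and a fixed $r\in\{2,\dots,N\}$, define
\begin{equation}\label{eq:Phi}
\Phi_t(\x)=\sum_{\substack{J\subseteq\{2,\dots,N\}\\|J|=r-1}}\ \prod_{j\in J}h_t(x_{(j)})\ \asymp\ \prod_{j=2}^r\frac{t^a}{t+b^{x_{(j)}}},
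\end{equation}
where the comparison follows from \eqref{eq:hsize}. This is a symmetric function of the $N-1$ largest indexes. If these evolved as independent reference users, we would have $P\Phi_t=\Phi_{t+1}$. The next lemma bounds the error in that equation.

\begin{lemma}\label{lem:step}
If $0<a<1$, then for all states $\x$ and all $t\ge1$,
\begin{align}
\Exp_\x\big|\Phi_t(\X_1)-\Phi_{t+1}(\x)\big|&\le\frac Ct\,\Phi_{t+1}(\x),\label{eq:step1}\\
\big|P\Phi_t(\x)-\Phi_{t+1}(\x)\big|&\le\frac Ct\Big(D(\x)+\frac1t\Big)\Phi_{t+1}(\x).\label{eq:step2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Label the users so that $x_1\le\dots\le x_N$. The $N-1$ largest entries of $\X_1$ can be listed as $y_2,\dots,y_N$, not necessarily in increasing order, as follows.
\begin{itemize}
\item If no user $j\ge2$ transmits, then $y_j=x_j$ for all $j$.
\item If a user $j\ge2$ succeeds, then $y_j=x_1$, and $y_k=x_k$ for $k\ne j$.
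\item In a collision, $y_j=x_j+1$ for the transmitting users $j\ge2$, and $y_j=x_j$ for the silent ones. There is one exception: if user 1 transmits and some silent user has index $x_1$, then $y_j=x_j+1$ for one such silent user $j$.
\end{itemize}
Thus $y_j\le x_j+1$ always, and $\Pr(y_j\ne x_j)\le2\beta_{x_j}$. Put
\[
\xi_j=\frac{h_t(y_j)}{h_t(x_j)}-1,\qquad\eta_j=\frac{h_{t+1}(x_j)}{h_t(x_j)}-1 ,
\]
so that
\begin{equation}\label{eq:expand}
\Phi_t(\X_1)-\Phi_{t+1}(\x)=\sum_J\Big[\prod_{j\in J}(1+\xi_j)-\prod_{j\in J}(1+\eta_j)\Big]\prod_{j\in J}h_t(x_j).
\end{equation}
By \eqref{eq:hdiff}, $|\xi_j|\le C/(t\beta_{x_j})$, and hence $\Exp|\xi_j|\le C/t$. By \eqref{eq:heat} and \eqref{eq:hdiff}, $|\eta_j|\le C/t$. In a collision all the $\xi_j$ are bounded, by \eqref{eq:hsize}, and in the other cases at most one of them is nonzero. Therefore
\begin{equation}\label{eq:products}
\Big|\prod_{j\in J}(1+\xi_j)-1\Big|\le C\sum_{j\in J}|\xi_j|,\qquad
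\prod_{j\in J}(1+\eta_j)=1+\sum_{j\in J}\eta_j+\bigO(t^{-2}).
\end{equation}
Since $\Phi_t\asymp\Phi_{t+1}$, this proves \eqref{eq:step1}. It also proves \eqref{eq:step2} when $x_1>0$ or $x_2=0$, because then $D(\x)\ge p$.

Now let $x_1=0<x_2$, so that $D=D(\x)=\beta_{x_2}$. The exception cannot occur, and $\xi_j=0$ unless user $j$ transmits. Let ${\cal A}$ be the event that at least two of the users $2,\dots,N$ transmit. Then
\[
\Exp[|\xi_j|;{\cal A}]\le\beta_{x_j}\cdot N\beta_{x_2}\cdot\frac C{t\beta_{x_j}}\le\frac{CD}t .
\]
Let ${\cal A}_j$ be the event that $j$ is the only one of these users to transmit. Its probability is $\beta_{x_j}(1+\bigO(D))$. Given ${\cal A}_j$, we have $y_j=x_j+1$ with probability $p$, and $y_j=0$ otherwise. So $\Exp[\xi_j;{\cal A}_j]=(1+\bigO(D))\eta_j$ by \eqref{eq:heat}. Altogether,
\[
\Exp\prod_{j\in J}(1+\xi_j)=1+\sum_{j\in J}\eta_j+\bigO(D/t).
\]
With \eqref{eq:expand} and \eqref{eq:products}, this gives \eqref{eq:step2}.
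\end{IEEEproof}

In summary, treating the locked-out users as independent causes a relative error of order $D/t$ per slot. An error of order $1/t$ would not be summable. Lemma~\ref{lem:rare} shows that the average of $D$ over a long block of slots is polynomially small, and this is what makes the total error finite.

\section{Main Results}\label{sec:main}

We first settle ergodicity and the offset $i_0=1$. The ergodicity criterion is the one stated in \cite{BB}. As in \cite{CMB}, the proof compares a user of large index with the busy probability of the others; here Lemma~\ref{lem:average} makes that comparison explicit.

\begin{theorem}\label{th:ergodic}
For $N\ge2$, $b>1$ and $i_0>0$, the chain is ergodic if and only if $i_0>1$. For $i_0=1$ it is null recurrent.
\end{theorem}
\begin{IEEEproof}
For $a\le1$ the chain is not ergodic, by Lemma~\ref{lem:average}(ii).

Let $a>1$, and take $q$ and $T$ from Lemma~\ref{lem:average}(i) for $N-1$ users. Grouping the terms of \eqref{eq:next} in blocks of length $T$ bounds that sum by $qT\beta_y/(1-(1-\beta_y)^T)$, which tends to $q$ as $y\to\infty$. So there are $q'<1/b$ and $y_0$ such that the next transmission of a user of index $y\ge y_0$ collides with probability at most $q'$, whatever the other indexes are.

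Start from $\zero$. Each packet of user $i$ reaches index $y\ge y_0$ with probability at most $(q')^{y-y_0}$, and then stays there for a mean time $1/\beta_y$. Only the first $t$ packets of this user can be present before time $t$. Hence
\[
\frac1t\sum_{s<t}\Pr\nolimits_\zero(X_i(s)=y)\le\frac{(q')^{y-y_0}}{\beta_y}\le C(bq')^y .
\]
The right side is summable in $y$, so the time-averaged distributions are tight. An irreducible chain with this property is positive recurrent.

Now let $a=1$ and $V=\sum_iW_i$. Since $B\le p+N\beta_{x_{(2)}}$ and $bp=1$, \eqref{eq:drift} gives $PV-V\le bN^2\beta_{x_{(2)}}$. Write $V=V(\x)$ and $V'=V(\X_T)$. By Lemma~\ref{lem:average}(ii) we can fix $T$ such that
\begin{equation}\label{eq:Vdrift}
\Exp_\x V'-V\le\frac{\kappa T}{32N^2}\qquad\text{for all }\x .
\end{equation}
Suppose that $V$ is large, in terms of $N$, $b$ and $T$. Choose a user $i$ with $W_i\ge V/N$. Consider the event that, within the first $T$ slots, user $i$ makes its first transmission and succeeds, and no other user with $W_j(\x)\ge\sqrt V$ transmits. Its probability is at least
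\[
T\,\frac\kappa V\,(1-V^{-1/2})^{NT}\ge\frac{\kappa T}{2V}.
\]
On this event $V'\le V-V/N+Nb^T\sqrt V\le(1-\frac1{2N})V$, so that $\sqrt V-\sqrt{V'}\ge\sqrt V/(4N)$. Therefore $\Exp_\x(\sqrt{V'}-\sqrt V)^2\ge\kappa T/(32N^2)$. By \eqref{eq:Vdrift} and the identity
\[
2\sqrt V\,(\sqrt{V'}-\sqrt V)=V'-V-(\sqrt{V'}-\sqrt V)^2,
\]
we get $P^T\sqrt V\le\sqrt V$ outside a finite set. An irreducible chain is recurrent if some function that tends to infinity has nonpositive drift outside a finite set \cite[Th.~2.2.1]{FMM}. So the irreducible chain $P^T$ is recurrent, and hence so is $P$.
\end{IEEEproof}

The range $0<i_0<1$ is governed by the following estimate.

\begin{theorem}\label{th:kernel}
Let $b>1$, $0<i_0<1$ and $2\le r\le N$. Uniformly over $\x\in\Z_1$ and $t\ge N$,
\[
\Pr\nolimits_\x\big(X_{(r)}(t)=0\big)\asymp\prod_{j=2}^r\frac{t^{i_0}}{t+b^{x_{(j)}}}.
\]
In particular, $\Pr_\zero(\X_t=\zero)\asymp t^{-(N-1)(1-i_0)}$.
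\end{theorem}
\begin{IEEEproof}
Let $H_t(\x)=\Pr_\x(\X_t\in\Z_r)$. Let $\overline A_t$ and $\underline A_t$ be the supremum and the infimum of $H_t/\Phi_t$ over $\Z_1$. By \eqref{eq:Phi}, we must show that $c\le\underline A_t\le\overline A_t\le C$ for $t\ge N$.

\emph{Step 1: crude bounds.} Label the users so that $x_1\le\dots\le x_N$. If $\X_t\in\Z_r$, then at least $r-1$ of the users $2,\dots,N$ either started at index zero or have transmitted by time $t$. For user $j$ this has probability at most $\min(1,tb^{-x_j})$. These events are independent, because an index does not change before its user first transmits. So, for every state $\x$ and every $t\ge1$,
\begin{equation}\label{eq:crude}
H_t(\x)\le C\prod_{j=2}^r\min(1,tb^{-x_j})\le Ct^N\Phi_t(\x).
\end{equation}
If $\x\in\Z_1$ and $t\ge N$, let users $2,\dots,r$ succeed in turn, and let all later slots be idle. This shows that $H_t(\x)\ge(1-p)^{Nt}\prod_{j=2}^r\beta_{x_j}$. Hence $0<\underline A_t\le\overline A_t<\infty$ for each fixed $t\ge N$.

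\emph{Step 2: one block of slots.} Let $\x\in\Z_1$, $t\ge\max(16,2N)$ and $L=\lfloor\sqrt t\rfloor$, so that $2L\le t/2$. Define
\[
Y_s=\Phi_{t-s}(\X_s)\quad(0\le s\le2L),\qquad\sigma=\min\{s\ge L:\X_s\in\Z_1\}.
\]
By \eqref{eq:step1}, $\Exp|Y_{s+1}-Y_s|\le(C/t)\,\Exp Y_s$. Therefore
\begin{equation}\label{eq:Ybounds}
\Exp Y_s\le CY_0,\qquad\Exp|Y_s-Y_0|\le\frac{CL}t\,Y_0\qquad(0\le s\le2L).
\end{equation}
Next we sum the conditional drifts of $Y_s$ up to the bounded stopping time $\min(\sigma,2L)$. We use \eqref{eq:step2}, then the inequality $D(\X_s)Y_s\le D(\X_s)Y_0+2|Y_s-Y_0|$, Lemma~\ref{lem:rare} and \eqref{eq:Ybounds}:
\begin{align}
\big|\Exp Y_{\min(\sigma,2L)}-Y_0\big|
&\le\frac Ct\sum_{s<2L}\Exp\Big[\Big(D(\X_s)+\frac1t\Big)Y_s\Big]\nonumber\\
&\le\frac Ct\Big(L^\gamma+\frac{L^2}t\Big)Y_0\le C\varepsilon_tY_0,\qquad\text{where }\varepsilon_t=t^{\gamma/2-1}.\label{eq:block}
\end{align}

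On the event $\{\sigma>2L\}$, let $s<L$ be the last time before $L$ at which the chain is in $\Z_1$. Slots $s+1,\dots,2L$ contain no success, so no index decreases in them, and $Y_{2L}\le CY_s$ by \eqref{eq:Phi}. Using \eqref{eq:Ybounds}, and \eqref{eq:gap} with $k=2N+3$, we obtain
\begin{equation}\label{eq:bad}
\Exp[Y_{2L};\sigma>2L]\le C\sum_{s<L}\Exp\big[Y_s\Pr\nolimits_{\X_s}(\zeta>L);\X_s\in\Z_1\big]\le Ct^{-N-1}Y_0 .
\end{equation}
Together, \eqref{eq:block} and \eqref{eq:bad} give
\begin{equation}\label{eq:good}
\Exp[Y_\sigma;\sigma\le2L]=(1+\bigO(\varepsilon_t))\,\Phi_t(\x).
\end{equation}

\emph{Step 3: iteration.} By the strong Markov property,
\[
H_t(\x)=\Exp[H_{t-\sigma}(\X_\sigma);\sigma\le2L]+\Exp[H_{t-2L}(\X_{2L});\sigma>2L].
\]
The second term is at most $C\Phi_t(\x)/t$, by \eqref{eq:crude} and \eqref{eq:bad}. In the first term $\X_\sigma\in\Z_1$, so $H_{t-\sigma}(\X_\sigma)$ lies between $\underline A_{t-\sigma}Y_\sigma$ and $\overline A_{t-\sigma}Y_\sigma$. By \eqref{eq:good}, there is a constant $C_1$ such that, for all large $t$,
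\begin{equation}\label{eq:recursion}
1+\overline A_t\le(1+C_1\varepsilon_t)\max_{t'}\,(1+\overline A_{t'}),\qquad
\underline A_t\ge(1-C_1\varepsilon_t)\min_{t'}\underline A_{t'},
\end{equation}
where $t'$ ranges over $t-2L\le t'\le t-L$.

Fix $t_0\ge\max(16,2N)$ such that, for $t\ge t_0$, \eqref{eq:recursion} holds and $C_1\varepsilon_t\le1/2$. Apply either inequality repeatedly until the time falls in $[t_0/2,t_0)$. With $\delta=(1-\gamma)/2$, each step from $t$ to $t'$ satisfies
\[
(t')^{-\delta}-t^{-\delta}\ge\delta Lt^{-\delta-1}\ge c\,\varepsilon_t .
\]
By telescoping, the sum of the $\varepsilon$'s along the iteration is bounded by a constant. So the product of the factors $1+C_1\varepsilon$ is bounded above, and the product of the factors $1-C_1\varepsilon$ is bounded away from zero. Step 1 covers the finitely many times in $[N,t_0)$, and the proof is complete.
\end{IEEEproof}

Set
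\[
\theta_r=(r-1)(1-i_0),\qquad G_r(t)=\sum_{s=0}^t(1+s)^{-\theta_r}.
\]
For $0<i_0<1$ and $\x\in\Z_1$, Theorem~\ref{th:kernel} gives
\begin{align}
\Pr\nolimits_\x(\X_t\in\Z_r)&\le C(1+t)^{-\theta_r},&&t\ge0,\label{eq:upper}\\
\Pr\nolimits_\x(\X_t\in\Z_r)&\ge c\,(1+t)^{-\theta_r},&&t\ge\max(N,b^{x_{(r)}}).\label{eq:lower}
\end{align}
These bounds decide the long-run behavior of each ordered index.

\begin{theorem}\label{th:indexes}
Let $b>1$, $0<i_0<1$ and $2\le r\le N$. From any initial state, the following hold almost surely.

(i) If $(r-1)(1-i_0)\le1$, then $X_{(r)}(t)=0$ for infinitely many $t$.

(ii) If $(r-1)(1-i_0)>1$, then $X_{(r)}(t)/\log_bt\to1$.
\end{theorem}
\begin{IEEEproof}
(i) Here $G_r(t)\to\infty$. Let $M_t$ be the number of visits to $\Z_r$ at times $1,\dots,t$, and let $\x\in\Z_1$. By \eqref{eq:lower}, $\Exp_\x M_t\ge cG_r(t)$ once $t$ is large enough in terms of $\x$. Since $\Z_r\subseteq\Z_1$, the Markov property and \eqref{eq:upper} give $\Exp_\x M_t^2\le CG_r(t)^2$. By the Cauchy--Schwarz inequality, the chain visits $\Z_r$ at some positive time with probability at least $c^2/C$, a bound that does not depend on $\x$. By \eqref{eq:gap} the chain reaches $\Z_1$ from every state, so the same bound holds for all initial states. By L\'evy's zero--one law, $\Z_r$ is visited infinitely often.

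(ii) By \eqref{eq:gap} we may start in $\Z_1$. Fix $\epsilon\in(0,1)$. For large $n$ put $t=2^n$ and $u=\lceil t^{1-\epsilon}\rceil$. Let ${\cal A}_n$ be the event that $\X_s\in\Z_1$ and $b^{X_{(r)}(s)}\le u$ for some $s\in[t,4t]$. After the first such time, the expected number of visits to $\Z_r$ in the next $2u$ slots is at least $cu^{1-\theta_r}$, by \eqref{eq:lower}. The expected number of visits during $[t,6t]$ is at most $Ct^{1-\theta_r}$, by \eqref{eq:upper}. Hence
\[
\Pr({\cal A}_n)\le C(u/t)^{\theta_r-1}.
\]
Let ${\cal A}'_n$ be the event that the chain avoids $\Z_1$ throughout $[t,2t]$. Summing over the time of the last earlier visit and using \eqref{eq:gap} with $k=2$ gives $\Pr({\cal A}_n')\le C/t$. Both bounds are summable in $n$, so almost surely neither event occurs for large $n$.

For such $n$ and any $s\in[2t,4t]$, the last visit to $\Z_1$ up to time $s$ lies in $[t,4t]$, and no index has decreased since that visit. So $b^{X_{(r)}(s)}>t^{1-\epsilon}$. This proves $\liminf_sX_{(r)}(s)/\log_bs\ge1-\epsilon$.

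Conversely, if $y\ge x_{(N)}$, an index can exceed $y$ only after a transmission at index $y$. The probability of such a transmission by time $t$ is at most $Nt\beta_y$. For $t=2^n$ and $y=\lceil(1+\epsilon)\log_bt\rceil$ this is summable in $n$. Hence $\limsup_sX_{(N)}(s)/\log_bs\le1+\epsilon$.
\end{IEEEproof}

For $0<i_0<1$, the largest number of users that are simultaneously at index zero infinitely often is therefore $\min\{N,\,1+\lfloor1/(1-i_0)\rfloor\}$. We can now state the classification.

\begin{theorem}\label{th:class}
Let $N\ge2$, $b>1$ and $i_0>0$. The chain $\{\X_t\}$ is

(i) ergodic if $i_0>1$;

(ii) null recurrent if $\dfrac{N-2}{N-1}\le i_0\le1$;

(iii) transient if $i_0<\dfrac{N-2}{N-1}$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:ergodic} covers $i_0\ge1$ and excludes ergodicity for $i_0<1$. For $i_0<1$, apply Theorem~\ref{th:indexes} with $r=N$. We have $\Z_N=\{\zero\}$, and $\theta_N\le1$ is equivalent to $i_0\ge(N-2)/(N-1)$.
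\end{IEEEproof}

Transience in (iii) does not mean that one user captures the channel forever. Each transmission succeeds with probability at least $\kappa>0$, so every user succeeds infinitely often. After some time, however, the users are never all at small indexes together.

\section{Return Times and Throughput}\label{sec:perf}

Theorem~\ref{th:kernel} also shows how recurrence weakens as the threshold is approached.

\begin{theorem}\label{th:return}
Let $N\ge2$, $b>1$, $0<i_0<1$ and $\theta_N=(N-1)(1-i_0)\le1$. Let $\tau$ be the first return time to $\zero$. For $t\ge2$,
\[
\Pr\nolimits_\zero(\tau>t)\asymp
\begin{cases}
t^{-(1-\theta_N)},&\theta_N<1,\\
1/\log t,&\theta_N=1.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:kernel}, $u_t=\Pr_\zero(\X_t=\zero)\asymp(1+t)^{-\theta_N}$. Decomposing at the last visit to $\zero$ gives
\[
\sum_{s=0}^tu_{t-s}\Pr\nolimits_\zero(\tau>s)=1 .
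\]
By monotonicity, $\Pr_\zero(\tau>t)\le C/G_N(t)$. It follows that $\sum_{s\le t}\Pr_\zero(\tau>s)\le Ct^{\theta_N}$. Now use the same identity at time $mt$, for an integer $m\ge2$, and split the sum at $s=t$:
\[
1\le C(m-1)^{-\theta_N}+C\,G_N(mt)\Pr\nolimits_\zero(\tau>t).
\]
Fix $m$ so that the first term is at most $1/2$. Then $\Pr_\zero(\tau>t)\asymp1/G_N(t)$, which is the claim.
\end{IEEEproof}

\begin{theorem}\label{th:throughput}
Let $N\ge2$, $b>1$ and $\x\in\Z_1$. If $0<i_0<1$, then for all $t\ge1$ and $y\ge0$,
\[
\Pr\nolimits_\x(\text{slot $t$ is a success})=b^{-i_0}+\bigO(t^{i_0-1}),\qquad
\Pr\nolimits_\x\big(X_{(2)}(t)\le y\big)\le Cb^y\,t^{i_0-1}.
\]
If $i_0=1$, the expected fraction of successes among the first $t$ slots tends to $1/b$.
\end{theorem}
\begin{IEEEproof}
If one user has index zero and the others are silent, the slot is a success with probability $p$. Hence $|\sum_iS_i-p|\le ND$ in every state. Also $D\ge\beta_y$ whenever $x_{(2)}\le y$. For $i_0<1$, \eqref{eq:Dconv} and \eqref{eq:upper} with $r=2$ give $\Exp_\x D(\X_t)\le C(1+t)^{i_0-1}$, and both bounds follow. For $i_0=1$, Lemma~\ref{lem:average}(ii) shows that the time average of $\Pr_\x(\X_s\in\Z_2)$ tends to zero. By \eqref{eq:Dconv}, so does the time average of $\Exp_\x D(\X_s)$.
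\end{IEEEproof}

Thus for $0<i_0<1$ every ordered index except the lowest tends to infinity in probability, including those that return to zero infinitely often. This corrects the statement in \cite[Th.~IV.5]{BB} that the $r$-th index has a limiting distribution whenever $i_0>1/(N-r+1)$. Likewise, for $0<i_0\le1/(N-1)$ the throughput in packets per slot is $b^{-i_0}$, where \cite[Th.~IV.6]{BB} gives the value one.

\section{Conclusions}\label{sec:concl}

Saturated EB with a positive offset has two thresholds, and neither depends on the base. Ergodicity ends at $i_0=1$ for every $N\ge2$. Recurrence ends at $i_0=(N-2)/(N-1)$, which for $N\ge3$ is itself a null recurrent value. For $0<i_0<1$, the return probabilities are, up to constant factors, those of $N-1$ independent renewal processes. We have not determined their order at $i_0=1$, where Lemma~\ref{lem:rare} is not available. It would also be of interest to extend the estimate to backoff laws that are only asymptotically exponential.

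\appendices
\section{Proof of Lemma~\ref{lem:single}}

\emph{Step 1: the first success.} Let $T_y$ be the slot of the first success of the reference user started at index $y$. Define a probability distribution on $k\ge0$ by
\[
m_k=m_0\,p^k\prod_{j=1}^k(1-b^{-j})^{-1}\asymp b^{-ak}.
\]
We claim that
\begin{equation}\label{eq:mixture}
\Pr(T_y>t)=\sum_{k\ge0}m_k(1-\beta_{y+k})^t .
\end{equation}
Both sides equal $1$ at $t=0$, and both satisfy $g_{t+1}(y)=(1-\beta_y)g_t(y)+p\beta_yg_t(y+1)$. For the right side this follows from $p\,m_{k-1}=(1-b^{-k})m_k$, with $m_{-1}=0$. This proves \eqref{eq:mixture}.

It follows that
\[
F(t):=\Pr(T_0>t)\asymp(1+t)^{-a}.
\]
For the lower bound, keep one term with $b^k\asymp1+t$. For the upper bound, use $(1-\beta_k)^t\le\min(1,1/(t\beta_k))$ and $a<1$.

Let $f_y(s)=\Pr(T_y=s)$. For $\beta\in(0,1)$ and $s\ge1$ we have $\beta(1-\beta)^{s-1}\le\min(\beta,1/s)$ and $\beta^2(1-\beta)^{s-1}\le4/s^2$. So \eqref{eq:mixture} also gives
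\begin{equation}\label{eq:f}
f_y(s)\le\frac C{s+b^y},\qquad|f_y(s+1)-f_y(s)|\le\frac4{s^2}.
\end{equation}

\emph{Step 2: the renewal sequence.} Let $v_0=1$ and $v_t=h_t(0)$ for $t\ge1$. This is the renewal sequence of $T_0$, which by \eqref{eq:mixture} is a mixture of geometric variables. Such renewal sequences are classically known to be moment sequences \cite{kaluza,horn}. We include the short argument.

On $\ell^2(\mu)$ with $\mu_k=m_k/\beta_k$, the vector $\beta=(\beta_k)$ has finite norm. The operator
\[
(Kg)_k=(1-\beta_k)g_k+\beta_k\langle\beta,g\rangle_\mu
\]
is bounded, self-adjoint and positive semidefinite. It is the transition operator of the chain that, in state $k$, redraws its state from $(m_k)$ with probability $\beta_k$. Started from $(m_k)$, this chain redraws at the points of a renewal process with gaps distributed as $T_0$. By the spectral theorem,
\[
v_{t+1}=\langle\beta,K^t\beta\rangle_\mu=\int z^t\,\nu(dz)
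\]
for a positive measure $\nu$ on $[0,\infty)$. This measure is carried by $[0,1]$, because $v_t\le1$. So $v_t$ is nonincreasing, and it is convex for $t\ge1$.

The identity $\sum_{s=0}^tv_sF(t-s)=1$ and monotonicity give $v_t\le C(1+t)^{a-1}$. For $t\ge1$ and an integer $n\ge2$, the same identity at time $nt$ gives
\[
1\le F((n-1)t)\sum_{s<t}v_s+v_t\sum_{s\le nt}F(s)\le C(n-1)^{-a}+Cv_t(nt)^{1-a}.
\]
Taking $n$ large and fixed yields the matching lower bound. By convexity, $v_t-v_{t+1}\le Cv_{\lceil t/2\rceil}/t$ for $t\ge1$. Thus
\begin{equation}\label{eq:v}
v_t\asymp(1+t)^{a-1},\qquad|v_{t+1}-v_t|\le C(1+t)^{a-2}.
\end{equation}

\emph{Step 3: proof of \eqref{eq:hsize}.} We have $h_t(y)=\sum_{s=1}^tf_y(s)v_{t-s}$. The terms with $s\le t/2$ sum to at most $Ct^{a-1}\min(1,t\beta_y)$. By \eqref{eq:f}, the others sum to at most $C(t+b^y)^{-1}\sum_{s\le t}v_s$. Both bounds are $\bigO(t^a/(t+b^y))$. In the other direction,
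\[
h_t(y)\ge v_t\Pr(T_y\le t)\ge v_t(1-p)\big(1-(1-\beta_y)^t\big)\ge\frac{c\,t^a}{t+b^y}.
\]

\emph{Step 4: proof of \eqref{eq:hdiff}.} With $n=\lceil t/2\rceil$,
\begin{align*}
h_{t+1}(y)-h_t(y)={}&\sum_{s=1}^nf_y(s)\,(v_{t+1-s}-v_{t-s})+v_{t-n}\,f_y(n+1)\\
&+\sum_{s=0}^{t-n-1}v_s\,\big(f_y(t+1-s)-f_y(t-s)\big).
\end{align*}
By \eqref{eq:f} and \eqref{eq:v}, each of the three terms is $\bigO(t^{a-2})$, uniformly in $y$.

Put $d(y)=h_t(y)-h_t(0)$. The right side of \eqref{eq:heat} equals $\beta_y[p\,d(y+1)-d(y)]$, so
\[
|p^{y+1}d(y+1)-p^yd(y)|\le Ct^{a-2}(pb)^y .
\]
Since $d(0)=0$ and $pb>1$, summation gives $|d(y)|\le Ct^{a-2}b^y$. Also $|d(y)|\le Ct^{a-1}$, by \eqref{eq:hsize}. Hence
\[
|d(y)|\le Ct^{a-1}\frac{b^y}{t+b^y}.
\]
The right side increases with $y$, by a factor of at most $b$ per step. So, for $0\le y'\le y+1$,
\[
\beta_y|h_t(y')-h_t(y)|\le\beta_y\big(|d(y')|+|d(y)|\big)\le\frac{Ct^{a-1}}{t+b^y}\le\frac Ct\,h_t(y).
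\]
This completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{abramson} N.~Abramson, ``The ALOHA system: Another alternative for computer communications,'' in \emph{Proc. AFIPS Fall Joint Computer Conf.}, 1970, pp.~281--285.

\bibitem{aldous} D.~J. Aldous, ``Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~2, pp.~219--223, 1987.

\bibitem{GL} L.~A. Goldberg and J.~Lapinskas, ``The instability of all backoff protocols,'' arXiv:2602.21315, 2026.

\bibitem{goodman} J.~Goodman, A.~G. Greenberg, N.~Madras, and P.~March, ``Stability of binary exponential backoff,'' \emph{J. ACM}, vol.~35, no.~3, pp.~579--602, 1988.

\bibitem{hastad} J.~H{\aa}stad, T.~Leighton, and B.~Rogoff, ``Analysis of backoff protocols for multiple access channels,'' \emph{SIAM J. Comput.}, vol.~25, no.~4, pp.~740--774, 1996.

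\bibitem{ammal} H.~Al-Ammal, L.~A. Goldberg, and P.~MacKenzie, ``An improved stability bound for binary exponential backoff,'' \emph{Theory Comput. Syst.}, vol.~34, pp.~229--244, 2001.

\bibitem{bianchi} G.~Bianchi, ``Performance analysis of the IEEE 802.11 distributed coordination function,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~18, no.~3, pp.~535--547, 2000.

\bibitem{kwak} B.-J. Kwak, N.-O. Song, and L.~E. Miller, ``Performance analysis of exponential backoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, no.~2, pp.~343--355, 2005.

\bibitem{BBF} L.~Barletta, F.~Borgonovo, and I.~Filippini, ``The throughput and access delay of slotted-Aloha with exponential backoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~1, 2018.

\bibitem{BB} L.~Barletta and F.~Borgonovo, ``Stability and instability conditions for slotted Aloha with exponential backoff,'' arXiv:1702.00991, 2017.

\bibitem{CMB} R.~Combes, F.~Mathieu, and T.~Bonald, ``Exponential backoff: Meta-stability and implicit admission control,'' arXiv:2609.37073, 2026.

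\bibitem{garsia} A.~Garsia and J.~Lamperti, ``A discrete renewal theorem with infinite mean,'' \emph{Comment. Math. Helv.}, vol.~37, pp.~221--234, 1962/63.

\bibitem{FMM} G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge Univ. Press, 1995.

\bibitem{kaluza} Th.~Kaluza, ``\"Uber die Koeffizienten reziproker Potenzreihen,'' \emph{Math. Z.}, vol.~28, pp.~161--170, 1928.

\bibitem{horn} R.~A. Horn, ``On moment sequences and renewal sequences,'' \emph{J. Math. Anal. Appl.}, vol.~31, pp.~130--135, 1970.

\end{thebibliography}

\end{document}
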